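# CONVEX IMAGE DENOISING WITHIN A CONSTANT FACTOR OF THE POTTS MODEL VIA NON-CONVEX REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Convex Non-Convex (CNC) strategy rests on the expectation that a non-convex regularizer inside a convex functional yields sparser solutions than a convex regularizer can. We prove a worst-case, asymptotic form of this statement for square images with $n$ pixels. We construct a strongly convex CNC functional whose exact minimizer has, for every datum, a Potts energy within a constant factor of the global minimum. The factor depends only on the convexity coefficient. Under white Gaussian noise of variance $\sigma^2$, and with a suitable regularization parameter, an image with $k\ge1$ jumps is restored with high probability with $O(k)$ jumps and squared error $O(\sigma^2k\log n)$. In contrast, every convex regularizer chosen independently of the datum loses a factor of order at least $(\log n)^{1/3}$ in Potts energy. Total variation and its separable CNC variants with fixed parameters lose a factor of order at least $\sqrt n$. Our regularizer is non-separable, the constants are very large, and no efficient algorithm is claimed for it. A convex quadratic program attains the factor $O(\log n)$ when the image side is a power of four.

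**Key words.** image denoising; convex non-convex regularization; Potts model; gradient sparsity; convex envelope; discrepancy principle.

**1. Introduction.** We consider the recovery of an image $\bar u$ on the lattice $\Omega=\{0,\dots,N-1\}^2$, with $N\ge2$ and $n=N^2$, from the observation

$$b=\bar u+\eta. \tag{1.1}$$

An *edge* is a pair of horizontally or vertically adjacent pixels. It is a *jump* of $u$ if $u$ takes different values at its ends, and $\|Du\|_0$ denotes the number of jumps. The reference model for piecewise constant images is the Potts functional

$$\mathcal P(u;b)=\|Du\|_0+\frac\mu2\|u-b\|_2^2,\qquad \mathcal P^*(b)=\min_u\mathcal P(u;b). \tag{1.2}$$

It is not convex, and its minimizers depend discontinuously on $b$. Replacing $\|Du\|_0$ by Total Variation (TV) removes both defects, but the number of jumps is then no longer controlled.

The CNC strategy, which goes back to Blake and Zisserman [2] and Nikolova [16], seeks the advantages of both models. The regularizer is non-convex, but mildly enough for the whole functional to remain convex. Lanza, Morigi and Sgallari [14] applied this idea to images, using concave penalties of the gradient magnitude and a convexity coefficient $\tau_c<1$, and selecting $\mu$ by the discrepancy principle. Non-separable [18] and learned [9] regularizers followed. The motivation in [14] is that such models should promote sparsity more strongly than convex regularization can. This raises two questions. How much of the sparsity of (1.2) can a strictly convex functional retain? Is it more than a well-designed convex regularizer retains?

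We measure a denoiser $T:\mathbb R^n\to\mathbb R^n$ by its *Potts ratio* $\Gamma(T)$, the smallest $\Gamma\in[1,\infty]$ such that

$$\mathcal P(T(b);b)\le\Gamma\,\mathcal P^*(b)\qquad\text{for all }b.$$

Constant factors are known for other kinds of procedures. With finitely many gray levels, a factor 2 is achieved by expansion moves [3] and by rounding convex relaxations [12, 15]. The resulting labelings are not continuous functions of the datum. Stable approximation algorithms have been studied in a randomized sense [13]. Exact continuous relaxations of $\ell_0$ problems [19, 4] keep the global minimizers, and hence also their discontinuities. Near-minimizers of the TV functional by thresholding were obtained in [5], and optimal convex regularizers for recovery are studied in [20]. To our knowledge, no convex functional with a unique minimizer was known to have a Potts ratio bounded in $n$.

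We propose the model

$$u^*=\arg\min_u\mathcal J(u;\mu,\tau_c),\qquad \mathcal J(u;\mu,\tau_c)=\tau_c\,\Phi\big(\sqrt{\mu/2}\;u\big)+\frac\mu2\|u-b\|_2^2, \tag{1.3}$$

where the regularizer $\Phi$, constructed below, depends only on $N$.

THEOREM 1.1. *There is an absolute constant $C$ such that the following holds for all $N\ge2$, $\mu>0$ and $\tau_c\in(0,1)$. The functional (1.3) is strongly convex, and $b\mapsto u^*$ is $(1-\tau_c)^{-1}$-Lipschitz. Moreover:*

*a) For every $b$, we have $\mathcal P(u^*;b)\le C\tau_c^{-2}\,\mathcal P^*(b)$.*

*b) Let $\bar u$ be arbitrary, let $\eta\sim\mathcal N(0,\sigma^2I)$ in (1.1), and let $\mu\sigma^2\log n\le\tau_c^2/C$. Then, with probability at least $1-1/n$,*

$$\|Du^*\|_0+\frac\mu2\|u^*-\bar u\|_2^2\le C\tau_c^{-2}\big(1+\mathcal P^*(\bar u)\big).$$

THEOREM 1.2. *There is $c>0$ such that, for all large $N$ and all $\mu>0$, every 1-Lipschitz map $T$ has $\Gamma(T)\ge c(\log n)^{1/3}$. This applies to the minimizer of $R(u)+\frac{\mu}{2}\|u-b\|_2^2$ for every proper, lower semi-continuous, convex $R$ that does not depend on $b$.*

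Thus a bounded Potts ratio is possible with every Lipschitz constant greater than 1, and impossible with Lipschitz constant 1.

Suppose that $\bar u$ has $k\ge1$ jumps, $\tau_c$ is fixed, and $\mu$ is as large as b) allows. Then $u^*$ has $O(k)$ jumps and squared error $O(\sigma^2k\log n)$. This is the error rate obtained by Fan and Guan [7] through non-convex minimization. Risk bounds for TV [11, 21] concern the error, whereas b) also bounds the number of jumps.

The main difficulty is that convexifying a functional averages its tied minimizers, and an average can inherit the jumps of all of them. We therefore design a penalty for which all minimizers have their jumps in one small set.

Section 2 defines this penalty, and Section 3 derives the convex model from it. Section 4 proves Theorem 1.1 and treats the discrepancy principle. Section 5 compares the model with other convex models and proves Theorem 1.2. Section 6 concludes. By rescaling the intensities, we assume $\mu=2$ unless stated otherwise.

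**2. A multiscale non-convex penalty.** Let $K$ be a sufficiently large absolute integer. Constants in $O(\cdot)$ are absolute and independent of $K$, while constants denoted by $C$ may depend on $K$. Distances between pixels are taken in the maximum norm. Put $h_j=K^{-j}$ for $j\in\mathbb Z$ and, for $j\ge0$,

$$s_j=\min\{K^{2j},N\},\qquad n_j=s_j^2,\qquad e_j=h_j^2n_j .$$

Cut $\{0,\dots,N-1\}$ in front of every positive multiple of $s_j$ not exceeding $N-s_j$. The resulting intervals have lengths in $[s_j,2s_j)$, and their products are the *cells of level $j$*. As in hierarchical dissections [1], these partitions are nested. The cells of level 0 are the pixels. Cells of different levels are regarded as different, even if they coincide as sets.

We write $\hat Q$ for the parent of a cell $Q$, and $Q_j(y)$ for the cell of level $j$ containing the pixel $y$. For $Q$ of level $j$, let $Q^*$ and $Q^\circ$ be the sets of pixels within distance $s_j$ and $3s_j$ of $Q$, respectively. Then:

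- $|Q^*|\le16n_j$, and $Q^*$ is covered by $Q$ and its at most eight adjacent cells.
- $Q^\circ$ contains $R^*$ whenever $R$ is equal or adjacent to $Q$.
- At each level, a pixel lies in at most 9 sets $Q^*$ and at most 49 sets $Q^\circ$.

Every cell $Q$ of level $j\ge1$ is given a finite, possibly empty, set $\Pi_Q\subset\mathbb R$ of gray values, called its *palette*. An element of $\Pi_Q$ is *inherited* if it also belongs to $\Pi_{\hat Q}$. Set

$$\alpha=1/K,\qquad\beta=\alpha/100,\qquad\gamma=\beta/100 .$$

Each pixel $y\in Q^*$ pays the price

$$p(y,Q)=\min\Big\{\alpha h_j^2,\ \min_{a\in\Pi_Q}\big[\alpha h_j(|u_y-a|-h_j)_++\gamma h_j^2\,\mathbf 1(a\notin\Pi_{\hat Q})\big]\Big\}. \tag{2.1}$$

We say that $a$ *serves* $y$ in $Q$ if $p(y,Q)<\alpha h_j^2$ and $a$ attains the inner minimum. In that case $|u_y-a|<2h_j$. If no element serves $y$, the price is maximal and no modification can increase it. We define

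$$F(u,\Pi)=\gamma\,\#\{y:u_y\notin\Pi_{Q_1(y)}\}+\sum_{j\ge1}\ \sum_{Q\text{ of level }j}\Big[\beta e_j|\Pi_Q|+\sum_{y\in Q^*}p(y,Q)\Big], \tag{2.2}$$

$$\Phi_0(u)=\inf_\Pi F(u,\Pi).$$

The weight $\alpha$ asks a palette to represent the values that are frequent near its cell. The weight $\beta$ discourages duplicates. The weight $\gamma$ asks pixels and small cells to copy their values exactly from larger cells.

PROPOSITION 2.1. *The function $\Phi_0$ is non-negative, bounded and lower semi-continuous, and the infimum defining it is attained.*

See the appendix for the proof.

**3. Convexity of the model.** Let $H$ be the convex envelope of $\Phi_0+\|\cdot\|_2^2$. The regularizer in (1.3) is

$$\Phi=H-\|\cdot\|_2^2 .$$

This is the quadratic envelope of $\Phi_0$ in the sense of Carlsson [4]. It is continuous and satisfies $0\le\Phi\le\Phi_0$. Let

$$\mathcal M(b)=\arg\min_u\{\Phi(u)+\|u-b\|_2^2\}=\{u:2b\in\partial H(u)\}.$$

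PROPOSITION 3.1. *Every element of $\mathcal M(b)$ is a convex combination of minimizers of $\Phi_0+\|\cdot-b\|_2^2$. For $\tau_c\in(0,1)$, the functional $\mathcal J$ is strongly convex, the map $b\mapsto u^*$ is $(1-\tau_c)^{-1}$-Lipschitz, and*

$$u^*\in\mathcal M\big(u^*+(b-u^*)/\tau_c\big). \tag{3.1}$$

*Proof.* The function $G=\Phi_0+\|\cdot\|_2^2$ is lower semi-continuous and superlinear. Hence every $u$ is a finite convex combination $\sum\theta_iu_i$, with $\theta_i>0$, such that $H(u)=\sum\theta_iG(u_i)$ [10, Section X.1.5]. The functions $H-2\langle b,\cdot\rangle$ and $G-2\langle b,\cdot\rangle$ have the same minimum value. So if $u$ minimizes the first, each $u_i$ minimizes the second.

Up to a constant, $\mathcal J=\tau_cH+(1-\tau_c)\|\cdot\|_2^2-2\langle b,\cdot\rangle$. This gives strong convexity and the Lipschitz bound. The optimality condition $2b-2(1-\tau_c)u^*\in\tau_c\partial H(u^*)$ is (3.1). $\square$

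**4. Sparsity of the minimizers.** In this section the datum is split as

$$b=v+w+\eta,$$

where $v$ is a reference image, $w$ is an arbitrary perturbation and $\eta$ is the noise. A *piece of level $l$* is a non-empty set $Q\cap\{v=c\}$, where $Q$ is a cell of level $l$. We call $\eta$ *$J$-negligible* if

$$\Big|\sum_{y\in A}\eta_y\Big|\le K^{-10}h_ln_l\qquad\text{for every piece $A$ of level }0\le l\le J. \tag{4.1}$$

This condition does not involve $w$. For $l=0$ it says that $|\eta_y|\le K^{-10}$. Let $J_0$ be the least integer with $K^{J_0}\ge N$, and put $h_\infty=0$.

THEOREM 4.1. *Let $J\in\{J_0,\infty\}$ and let $\eta$ be $J$-negligible. Then every $u\in\mathcal M(v+w+\eta)$ satisfies*

$$\|Du\|_0+\|u-v\|_2^2\le C\big(\|Dv\|_0+\|w\|_2^2+nh_J^2\big).$$

The proof combines a packing estimate for bad locations with a regularity statement at the good ones. This scheme is familiar from the theory of the Mumford–Shah functional [6].

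**Bad pixels.** The following definitions depend only on $v$ and $w$. For $j\ge1$, a pixel $y$ is *$j$-thin* if fewer than $n_j/32$ pixels $x$ within distance $K^{2j}/2$ of $y$ have $v_x=v_y$. A value $c$ is *frequent* for a cell $Q$ of level $j$ if $v=c$ on at least $n_j/32$ pixels of $Q^*$. Since either $Q=\Omega$ or $s_{j-1}+K^{2j}/2\le s_j$, we have:

$$\text{if $y$ is not $j$-thin and lies within $s_{j-1}$ of $Q$, then $v_y$ is frequent for $Q$.} \tag{4.2}$$

We define sets $B_j\subset\Omega$ by induction on $j\ge1$. A pair $(c,Q)$, with $Q$ of level $j$, is *clean* if the following four conditions hold.

C1) At most $K^{-11}n_j$ pixels $y\in Q^\circ$ satisfy $h_{j+1}<|v_y-c|\le20h_{j-6}$.

C2) At most $K^{-11}n_j$ pixels of $Q^\circ$ are $j$-thin.

C3) $\sum_{y\in Q^\circ}|w_y|\,\mathbf 1(|w_y|>h_{j+1})\le K^{-11}h_jn_j$.

C4) $\sum_{1\le i\le j-6}h_i\,|B_i\cap Q^\circ|\le K^{-5}h_jn_j$.

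A pixel $x$ is *$j$-bad* if it is $j$-thin, or if $(v_x,Q)$ is not clean for some $Q$ of level $j$ with $x\in Q^*$. The set $B_j$ consists of the pixels $y$ lying within distance $3s_{j-1}$ of a $j$-bad pixel $x$ with $v_x=v_y$.

The *rank* $r(y)$ is the least $j\ge1$ such that the piece of level $j-1$ containing $y$ contains a $j$-bad pixel. If there is no such $j$, we set $r(y)=\infty$. Thus $y$ is not $j$-bad for $j<r(y)$, and $y\in B_{r(y)}$ when the rank is finite.

PROPOSITION 4.2. $\displaystyle S:=\sum_{j\ge1}h_j^2|B_j|\le C\big(\|Dv\|_0+\|w\|_2^2\big).$

See the appendix for the proof.

**Structure of the optimal palettes.** Let $\eta$ be $J$-negligible, and let $u$ minimize $\Phi_0+\|\cdot-b\|_2^2$. By Proposition 2.1 there is $\Pi$ such that $(u,\Pi)$ minimizes

$$F(u,\Pi)+\|u-v-w\|_2^2-2\langle\eta,u\rangle. \tag{4.3}$$

PROPOSITION 4.3. *Let $(c,Q)$ be clean, with $Q$ of level $1\le j\le J$.*

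*a) At most one element of $\Pi_Q$ lies within $3h_{j-1}$ of $c$.*

*b) If $c$ is frequent for $Q$, some element of $\Pi_Q$ lies within $3h_j$ of $c$.*

*c) If some element of $\Pi_{\hat Q}$ lies within $3h_{j+1}$ of $c$, then any element of $\Pi_Q$ within $3h_{j-1}$ of $c$ is inherited.*

The proof is by induction on $j$, so we first record what the lower levels provide.

LEMMA 4.4. *Assume Proposition 4.3 at the levels $1\le j\le k$ (no assumption if $k\le0$). Every pixel $y$ has the following properties.*

*i) $|u_y-v_y-w_y|\le1$.*

*ii) Let $2\le l\le k$ and $r(y)>l$, and let $y\in Q^*$ with $Q$ of level $l-1$. Then any $a\in\Pi_Q$ with $|a-v_y|\le3h_{l-1}$ is inherited and satisfies $|a-v_y|\le3h_l$.*

*iii) Let $1\le l\le k$ and $r(y)>l$. Then $|u_y-v_y|\le3h_l$, and $u_y$ is the only element of $\Pi_{Q_l(y)}$ within $3h_{l-1}$ of $v_y$.*

*Proof.* As a function of $u_y$, the sum of the prices and the noise term in (4.3) is Lipschitz with constant $18\alpha h_1+2K^{-10}\le h_1$. Put $t=|u_y-v_y-w_y|$. Replacing $u_y$ by $v_y+w_y$ gives $t^2\le\gamma+h_1t$, which implies i).

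In ii), both $(v_y,Q)$ and $(v_y,\hat Q)$ are clean, and $v_y$ is frequent for $\hat Q$ by (4.2). By b), $\Pi_{\hat Q}$ has an element $a'$ within $3h_l$ of $v_y$. By c), $a\in\Pi_{\hat Q}$. By a) applied to $\hat Q$, $a=a'$.

For iii) with $l=1$, condition C3) gives $|w_y|\le h_2$, because $K^{-11}h_1n_1<h_2$. By b), there is $a\in\Pi_{Q_1(y)}$ with $|a-v_y|\le3h_1$. Replacing $u_y$ by $a$ gives

$$t^2+\gamma\,\mathbf 1(u_y\notin\Pi_{Q_1(y)})\le16h_1^2+h_1(t+4h_1).$$

Hence $t\le5h_1$. Since $\gamma>21h_1^2$, we also get $u_y\in\Pi_{Q_1(y)}$. By a), $u_y=a$. The cases $l\ge2$ follow by repeated use of ii) and a). $\square$

*Proof of Proposition 4.3.* Put $k=j-6$. By induction, Lemma 4.4 is available for this $k$.

*Step 1: three kinds of pixels.* Call $y\in Q^\circ$ *exceptional* if $r(y)\le k$, or $|w_y|>h_{j+1}$, or $y$ is counted in C1) or C2). By C1)–C4), there are at most $2K^{-10}n_j$ exceptional pixels. Every other pixel of $Q^\circ$ is either

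- *central*, meaning $|v_y-c|\le h_{j+1}$, or
- *remote*, meaning $|v_y-c|>20h_k$.

Central and remote pixels satisfy $|u_y-v_y|\le3h_k$. This follows from iii) if $k\ge1$ and from i) otherwise. With $q(y)=\min\{r(y),k+1\}$, the same two statements give, for every pixel,

$$|u_y-v_y-w_y|\le3h_{q(y)-1}+|w_y|. \tag{4.4}$$

*Step 2: a competitor.* Let $|a'-c|\le3h_{j+1}$, $\rho=4h_{j-1}$ and $I=[c-10h_k,\,c+10h_k]$. Let $f$ be the map that fixes every $t\notin I$ and moves every $t\in I$ towards $a'$ by $\min\{|t-a'|,\rho\}$. It is 1-Lipschitz on $I$, and $|f(t)-t|\le\rho$ everywhere.

Let $Q'$ be a cell of level $j$ equal or adjacent to $Q$. We make three changes:

- replace $u_y$ by $f(u_y)$ for $y\in Q'$;
- replace $\Pi_R$ by $f(\Pi_R)$ for every proper descendant $R$ of $Q'$ of positive level;
- replace $\Pi_{Q'}$ by $f(\Pi_{Q'})\cup\{a'\}$.

The first term of (2.2) does not increase. In every cell other than $Q'$, the palette does not grow and inherited elements remain inherited. Only pixels of $Q'^*\subset Q^\circ$ are affected. Call *cost of $y$* the sum of $(u_y-v_y-w_y)^2$ and of all prices paid by $y$.

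*Step 3: the change of the costs.* Write $q=q(y)$. First, no price of $y$ at a level $i\le q-2$ increases. Indeed, $|u_y-v_y|\le3h_{i+1}$ by iii). A serving element is therefore within $3h_i$ of $v_y$, and hence within $3h_{i+1}$ of $v_y$ by ii). After the modification, its distance from the pixel value is at most $6h_{i+1}+2\rho\le h_i$, so the first term in the bracket of (2.1) vanishes.

The prices at levels $i\ge q-1$ increase by at most $36\alpha\rho h_{q-1}+\gamma h_j^2$ in total. Together with (4.4) and $h_{q-1}\ge K^6h_j$, this shows that the cost of any pixel increases by at most

$$\rho\,(7h_{q-1}+2|w_y|).$$

We sum this over the exceptional pixels. For those with $r(y)\le k$ we use C4), for the others we use their number, and for the terms $|w_y|$ we also use C3). The total is $O(K^{-3})e_j$.

For a non-exceptional pixel we have $q=k+1$, so only levels $i\ge k$ matter. At these levels, a serving element is within $5h_k$ of $v_y$. If $y$ is remote, $f$ fixes both $u_y$ and that element, so the cost of $y$ does not increase.

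If $y$ is central, both lie in $I$. Put

$$d_y=|f(u_y)-u_y|=\min\{|u_y-a'|,\rho\}.$$

The distance between the pixel value and the serving element does not increase if $f$ is applied to both or to neither. It increases by at most $d_y$ if $f$ is applied to exactly one of them. At level $i$, this last case requires $y\in L_i$, where $L_i$ is defined as follows.

- For $i\le j$, $L_i$ is the set of central pixels within $s_i$ of both $Q'$ and $\Omega\setminus Q'$. It has $O(s_is_j)$ elements, and it is empty if $s_j=N$.
- For $i>j$, $L_i$ is the set of central pixels of $Q'$.

Thus $h_i^2|L_i|=O(e_j)$ for the at most seven relevant levels $i\le j$, and $h_i^2|L_i|\le4K^{2(j-i)}e_j$ for $i>j$. With sums taken over $i\ge\max\{k,1\}$, it follows that

$$\sum_ih_i^2|L_i|=O(e_j),\qquad\sum_ih_i|L_i|^{1/2}=O(e_j^{1/2}). \tag{4.5}$$

Finally, a central pixel $y\in Q'$ has $|v_y+w_y-a'|\le5h_{j+1}$. Its quadratic term therefore changes by at most

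$$-d_y^2+10h_{j+1}d_y\le-\tfrac12d_y^2+50h_{j+1}^2 .$$

*Step 4: the change of the noise term.* Let $\xi=(f(u)-u)\mathbf 1_{Q'}$. We claim that

$$|\langle\eta,\xi\rangle|=O(K^{-3})e_j.$$

If $k\le0$, this follows from $|\langle\eta,\xi\rangle|\le4K^{-10}\rho n_j$ and $j\le6$.

Let $k\ge1$. For $y\in Q'$, let $A(y)$ be the piece of level $q(y)-1$ containing $y$. Let $\mathcal A$ be the family of these pieces, each labelled by its level. Any two members are nested or disjoint. By the definition of rank, $y\in A(x)$ implies $q(y)\le q(x)$. Hence $A(y)$ is the lowest member of $\mathcal A$ containing $y$. By iii), $u$ is constant on each set $\{y:A(y)=A\}$. Taking differences along the nesting, we obtain

$$\xi=\sum_{A\in\mathcal A}\xi_A\mathbf 1_A,\qquad|\xi_A|\le2\rho .$$

Suppose that $A(y)$ has level $l$. Then $r(y)>l$, so at least $n_l/32$ pixels within $s_l$ of $y$ have the value $v_y$; for $l=0$, take $y$ itself. These pixels lie in $Q'^*$, and they also lie in $B_{l+1}$ if $l<k$. Each pixel arises in this way from at most 9 members of level $l$. By (4.1) and C4),

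$$|\langle\eta,\xi\rangle|\le2\rho\cdot288\,K^{-10}\Big(16h_kn_j+\sum_{l<k}h_l\,|B_{l+1}\cap Q^\circ|\Big)=O(K^{-3})e_j .$$

*Step 5: most central pixels are accurate.* Let $\Delta$ be the change of $\beta e_j|\Pi_{Q'}|+\sum p(y,Q')$, where the sum runs over the central pixels of $Q'^*$. By Steps 3 and 4 and the minimality of $(u,\Pi)$,

$$\frac12\sum_{y\in Q'\text{ central}}d_y^2\le\Delta+9\alpha\sum_i\sum_{y\in L_i}h_i\min\{h_i,d_y\}+O(K^{-2})e_j. \tag{4.6}$$

We have $\Delta\le(\beta+16\alpha)e_j$. By (4.5), the right-hand side of (4.6) is therefore at most $O(K^{-1})e_j$. Taking $a'=c$ and summing over the choices of $Q'$ gives

$$\sum_{y\in Q^*\text{ central}}\min\{|u_y-c|,\rho\}^2=O(K^{-1})e_j. \tag{4.7}$$

Let $X$ be the set of central pixels of $Q^*$ with $|u_y-c|\le h_j/2$. By (4.7), only $O(K^{-1})n_j$ central pixels of $Q^*$ lie outside $X$.

Now take $Q'=Q$ and any admissible $a'$. By (4.7), the sum of $d_y^2$ over the central pixels of $Q^*$ is $O(K^{-1})e_j$. By the Cauchy–Schwarz inequality and (4.5), the middle term on the right of (4.6) is $O(K^{-3/2})e_j$. The central pixels outside $X$ contribute $O(K^{-2})e_j$ to $\Delta$. Hence

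$$\text{the modification lowers }\ \beta e_j|\Pi_Q|+\sum_{y\in X}p(y,Q)\ \text{ by at most }O(K^{-3/2})e_j. \tag{4.8}$$

After the modification, the value of each $y\in X$ is within $h_j$ of $a'$. Its new price in $Q$ is thus at most $\gamma h_j^2$, and it is zero if $a'\in\Pi_{\hat Q}$.

*Step 6: conclusion.* Recall that $\alpha,\beta,\gamma$ are fixed multiples of $K^{-1}$, and that $K$ is large.

If a) fails, take $a'=c$. Two elements of $\Pi_Q$ are mapped to $c$. The quantity in (4.8) then drops by at least $(\beta-16\gamma)e_j$, a contradiction.

If b) fails, take $a'=c$ again. Since $c$ is frequent, $|X|\ge n_j/33$, and every pixel of $X$ paid $\alpha h_j^2$. The quantity drops by at least $\big((\alpha-\gamma)/33-\beta\big)e_j\ge\alpha e_j/50$, again a contradiction.

Suppose that c) fails for $a\in\Pi_Q$. Take for $a'$ the given element of $\Pi_{\hat Q}$. By a), only $a$ can serve a pixel of $X$, so each such pixel paid at least $\gamma h_j^2$. It now pays nothing, and the palette has not grown, since $f(a)=a'$. By (4.8), $|X|=O(K^{-1/2})n_j$.

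Consequently, only $O(K^{-1/2})n_j$ pixels of $Q^*$ are not remote. Central pixels are not $j$-thin, so (4.2) shows that none of them lies within $s_{j-1}$ of $Q$.

Return to $(u,\Pi)$ and simply delete $a$ from $\Pi_Q$. This saves $\beta e_j$ and does not affect remote pixels. The prices in $Q$ rise by $O(K^{-1/2})\alpha e_j$ in total. The prices in the children of $Q$, or the first term of (2.2) if $j=1$, rise only at exceptional pixels, by at most $9\gamma h_{j-1}^2$ for each. The total increase is $O(K^{-3/2})e_j$, which is less than $\beta e_j$. This contradicts minimality. $\square$

**Counting the jumps.** A *run* is a maximal horizontal or vertical segment of pixels on which $v$ is constant. At most $2\|Dv\|_0$ runs are shorter than $N$.

*Proof of Theorem 4.1.* First let $u$ minimize $\Phi_0+\|\cdot-b\|_2^2$. By Lemma 4.4,

$$|u_y-v_y|\le3Kh_{r(y)}+|w_y|+3h_J .$$

Since $\sum_yh_{r(y)}^2\le S$, Proposition 4.2 gives the bound on $\|u-v\|_2^2$. This bound passes to convex combinations.

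For an edge $e$, let $l(e)\le J_0$ be the lowest level at which both its ends lie in one cell. Let $E$ consist of the jumps of $v$ and of the edges $e$ having an end $x$ with $r(x)\le l(e)$. By Lemma 4.4 iii), $u$ has no jump outside $E$. The set $E$ does not depend on the minimizer. By Proposition 3.1, it therefore contains the jumps of every element of $\mathcal M(b)$.

It remains to count the edges $e\in E$ that lie inside a run $I$. Let $x$ be an end of $e$ with $j=r(x)\le l(e)$. Then $e$ separates two cells of level $j-1$, so $s_{j-1}=K^{2j-2}<N$. Along a row or column, edges separating such cells are at least $s_{j-1}$ apart.

If $|I|\le s_{j-1}$, then $e$ is the unique edge of $I$ that maximizes $l$. There are at most $2\|Dv\|_0$ such edges.

If $|I|>s_{j-1}$, then at least $s_{j-1}$ pixels of $I$ lie within $s_{j-1}$ of $x$, and they all belong to $B_j$. For fixed $j$, each pixel is used in this way by at most 8 edges. The number of these edges is thus at most $\sum_j8|B_j|K^{2-2j}=8K^2S$.

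Hence $|E|\le3\|Dv\|_0+8K^2S$, and Proposition 4.2 completes the proof. $\square$

**The strongly convex model.** We now transfer the estimate to (1.3).

*Proof of Theorem 1.1.* The first assertions are in Proposition 3.1. Write $b=\bar u+\eta$. For a), take $\bar u=b$, $\eta=0$ and $J=\infty$. For b), take $J=J_0$, so that $nh_J^2\le1$. Let $v$ minimize $\mathcal P(\cdot;\bar u)$, and put $M=\mathcal P^*(\bar u)+nh_J^2$.

Assume that $\eta/\tau_c$ is $J$-negligible, and pick $\tilde u\in\mathcal M(\bar u+\eta/\tau_c)$. Theorem 4.1 with $w=\bar u-v$ gives $\|\tilde u-\bar u\|_2^2\le CM$. By (3.1),

$$u^*\in\mathcal M\big(\bar u+\eta/\tau_c+(\tau_c^{-1}-1)(\bar u-u^*)\big).$$

Monotonicity of $\partial H$ yields $\langle u^*-\tilde u,\bar u-u^*\rangle\ge0$. Hence

$$\|u^*-\bar u\|_2^2\le\|\tilde u-\bar u\|_2^2\le CM .$$

Since (4.1) does not involve $w$, we may apply Theorem 4.1 again, now with $w=\bar u-v+(\tau_c^{-1}-1)(\bar u-u^*)$. This gives $\|Du^*\|_0\le C\tau_c^{-2}M$.

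In a), the assumption on $\eta$ is trivial. In b), there are at most $n(J_0+1)\le n^2$ pieces to check, and they are not random. The sum of $\eta/\tau_c$ over a piece of level $l$ has standard deviation at most $2s_l\sigma/\tau_c$. The threshold in (4.1) is at least $K^{-11}s_l$, because $h_ls_l\ge1/K$ for $l\le J_0$. The assumption therefore fails with probability at most

$$2n^2\exp\big(-K^{-22}\tau_c^2/(8\sigma^2)\big).$$

This is at most $1/n$ when the constant $C$ in the statement is large enough. $\square$

**Parameter selection.** Part a) holds for all $b$ and all $\mu$, so it remains valid when $\mu$ is selected from the datum. In particular, we can use the discrepancy principle, as in [14].

COROLLARY 4.5. *Let $\Gamma=C\tau_c^{-2}$, and let $\bar\delta>0$ be smaller than the distance from $b$ to the constant images. There is $\mu>0$ for which $\|u^*-b\|_2=\bar\delta$. For every such $\mu$,*

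$$\|Du^*\|_0\le\Gamma\,\min\{\|Dv\|_0:\ \|v-b\|_2^2\le\bar\delta^2/\Gamma\}.$$

*Proof.* By scaling and the Lipschitz bound, $u^*$ is continuous in $\mu$. By Theorem 1.1 a), $u^*\to b$ as $\mu\to\infty$. For small $\mu$ the same bound gives $\|Du^*\|_0<1$, so $u^*$ is constant. Hence a suitable $\mu$ exists. For any admissible $v$, part a) gives

$$\|Du^*\|_0+\frac\mu2\bar\delta^2\le\Gamma\|Dv\|_0+\frac\mu2\bar\delta^2.\qquad\square$$

**5. Comparison with other convex models.** We consider in turn separable penalties, arbitrary convex regularizers, and one explicit convex regularizer.

**Separable penalties.** The next statement covers TV and the models of [14] whenever they are strictly convex. We use forward differences, set to zero across the image boundary.

PROPOSITION 5.1. *Let $\phi$ be continuous and increasing on $[0,\infty)$ and differentiable on $(0,\infty)$. Let $\nu>0$ be such that $\sum_i\phi(\|(\nabla u)_i\|_2)+\frac\nu2\|u-b\|_2^2$ is strictly convex. If $\phi$ and $\nu$ do not depend on $b$, then the minimizer $T(b)$ satisfies $\Gamma(T)\ge(N-1)/3$.*

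*Proof.* Let $u$ have the value $\varepsilon i$ on column $i$. Obtain $b$ from $u$ by adding $\phi'(\varepsilon)/\nu$ on the last column and subtracting it on the first.

The restriction of the functional to images with identical rows is convex and stationary at $u$, so $u$ minimizes it. Dropping the vertical differences can only lower the functional, and it decouples the rows. Hence $T(b)=u$, which has $N(N-1)$ jumps.

On the other hand, $\mathcal P^*(b)\le\mathcal P(b-u;b)\le2N+\|u\|_2^2\le3N$ for small $\varepsilon>0$. $\square$

**Arbitrary convex regularizers.** Proximal maps of convex functions are 1-Lipschitz, so it suffices to prove the first assertion of Theorem 1.2. The idea is that, near some edge of very high contrast, the residual must be non-negligible at logarithmically many scales.

*Proof of Theorem 1.2.* Let $\Gamma=\Gamma(T)$. We may assume $\Gamma\le\log N$. The residual $z(b)=b-T(b)$ satisfies

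$$\|z(b)-z(b')\|_2^2\le2\langle z(b)-z(b'),b-b'\rangle. \tag{5.1}$$

For $1\le x<N$, let $\chi_x$ be the indicator of the columns with index at least $x$, and put

$$t(x)=\sup_b\,\langle z(b),\chi_x\rangle .$$

For fixed $g$ we have $\|z(A\chi_x+g)\|_2^2\le\Gamma(N+\|g\|_2^2)$. Let $\zeta$ be any limit point of $z(A\chi_x+g)$ as $A\to+\infty$. Apply (5.1) to $A\chi_x+g$ and an arbitrary $b'$, divide by $A$, and pass to the limit. This gives $\langle\zeta-z(b'),\chi_x\rangle\ge0$. Therefore

$$\langle\zeta,\chi_x\rangle=t(x),\qquad\langle\zeta,\chi_y\rangle\le t(y)\quad\text{for all }y. \tag{5.2}$$

Taking $g=0$ shows that $|t(x)|\le N\sqrt{\Gamma N}$. Put $\kappa=10\sqrt{\Gamma N}$, and fix $x$ maximizing $t(x)-\kappa|x-N/2|$. Then

$$|x-N/2|\le N/5+1/2,\qquad t(y)-t(x)\le\kappa|y-x|\quad\text{for all }y.$$

For each power of two $\ell\in[10\Gamma,\sqrt N]$, consider the ramp

$$g_\ell=\ell^{-3/2}\sum_{i=1}^\ell(\chi_{x+i}-\chi_x),\qquad\|g_\ell\|_2^2\le N .$$

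Along a common sequence $A\to\infty$, let $\zeta_0$ and $\zeta_\ell$ be limits of $z(A\chi_x)$ and $z(A\chi_x+g_\ell)$. By (5.2),

$$\langle\zeta_\ell,g_\ell\rangle\le\kappa\sqrt\ell\le10\sqrt\Gamma\,N^{3/4}. \tag{5.3}$$

The image $g_\ell-(\zeta_\ell-\zeta_0)$ is the limit of $T(A\chi_x+g_\ell)-T(A\chi_x)$, so it has at most $3\Gamma N$ jumps. At least $N/2$ of its rows therefore consist of at most $7\Gamma$ constant segments.

The squared error of a constant on $m$ consecutive points of the ramp is at least $\ell^{-3}(m^3-m)/12$. Each of these rows thus contributes at least

$$\frac1{12}\Big(\frac1{49\Gamma^2}-\frac1{\ell^2}\Big)\ge\frac1{1200\,\Gamma^2}$$

to $\|\zeta_\ell-\zeta_0\|_2^2$. By (5.1) and (5.3), for large $N$,

$$-\langle\zeta_0,g_\ell\rangle\ge\frac N{4800\,\Gamma^2}-10\sqrt\Gamma\,N^{3/4}\ge\frac N{5000\,\Gamma^2}. \tag{5.4}$$

We now bound the sum of the left-hand sides. We have $\|\zeta_0\|_2^2\le\Gamma N$. Moreover, $\zeta_0$ has at most $(\Gamma+1)N$ jumps, so its rows split into at most $3\Gamma N$ constant segments $I$.

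The function $\sum_\ell|g_\ell|$ vanishes to the left of column $x$ and is at most $4(i+1)^{-1/2}$ on column $x+i$. Its sum over a segment $I$ is at most $8\sqrt{|I|}$. Therefore

$$\sum_\ell|\langle\zeta_0,g_\ell\rangle|\le8\sum_I\|\zeta_0\mathbf 1_I\|_2\le8\sqrt{3\Gamma N}\sqrt{\Gamma N}\le14\,\Gamma N .$$

For large $N$ there are at least $\frac14\log_2N$ values of $\ell$. Comparing with (5.4) gives $\log_2N\le280000\,\Gamma^3$. $\square$

**An explicit convex regularizer.** The loss in Theorem 1.2 cannot be raised to more than a logarithm. Let $N$ be a power of 4, and split $\Omega$ recursively into 16 equal squares, down to the pixels. Let $\ell_Q$ be the side of a square $Q$, and define the seminorm

$$R(u)=\min\Big\{\sum_{Q\ne\Omega}\ell_Q^{3/2}\,|m_Q-m_{\hat Q}|\ :\ m_Q\in\mathbb R,\ \ m_{\{y\}}=u_y\ \text{for all }y\Big\}.$$

Minimizing $2R(u)+\|u-b\|_2^2$ is a convex quadratic program with $O(n)$ variables.

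PROPOSITION 5.2. *If $N$ is a power of 4, the minimizer $T(b)$ of this program satisfies $\Gamma(T)=O(\log n)$.*

See the appendix for the proof.

**6. Conclusions.** On square images, strong convexity of the denoising functional costs only a constant factor in Potts energy, provided that the regularizer may be non-convex. No convex regularizer chosen independently of the datum has this property, and the separable CNC models with fixed parameters are far from it.

The result is structural. Its constants are too large to have numerical meaning, and we do not know whether $\Phi$ can be evaluated in polynomial time. Two problems remain open: to find an efficiently computable CNC regularizer with bounded Potts ratio, and to close the gap between $(\log n)^{1/3}$ and $\log n$ for convex regularizers.

## APPENDIX

**Proof of Proposition 2.1.** Clearly $F\ge0$. Empty palettes give $\Phi_0\le\gamma n+9\alpha n\sum_{j\ge1}h_j^2$.

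Let $u^t\to u$, with $F(u^t,\Pi^t)$ convergent. For each cell $Q$, the cardinalities $|\Pi_Q^t|$ are bounded. Pass to a diagonal subsequence along which each cardinality is eventually constant and the ordered elements converge in $[-\infty,\infty]$. Let $\Pi_Q$ be the set of finite limits.

Cardinalities do not increase in the limit. Elements tending to infinity eventually serve no pixel. A finite limit of inherited elements is inherited, and the relation $u_y^t\in\Pi^t_{Q_1(y)}$ also passes to the limit. So each term of (2.2) is lower semi-continuous along the subsequence. By Fatou's lemma, $F(u,\Pi)\le\lim F(u^t,\Pi^t)$. This gives both lower semi-continuity and attainment. $\square$

**Proof of Proposition 4.2.** Put $P=\|Dv\|_0$.

*Thin pixels.* Let $T_j$ be the set of pixels $y$ such that fewer than $n_j/32$ pixels within $s_j/4$ of $y$ have the value $v_y$. We have $3s_{j-1}+s_j/4\le K^{2j}/2$. So $T_j$ contains every pixel lying within $3s_{j-1}$ of a $j$-thin pixel of the same value.

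Put $m=\lceil s_j/4\rceil$, and let $U_j$ be the union of the runs shorter than $m$. If $y\in T_j\setminus U_j$, choose $m$ consecutive pixels of its horizontal run that include $y$. At least half of them lie in $U_j$. Otherwise their vertical runs would supply $m^2/2\ge n_j/32$ pixels of value $v_y$ within $s_j/4$ of $y$. Each pixel of $U_j$ is chosen by at most $2m$ pixels $y$, so $|T_j|\le5|U_j|$.

A run of length $L$ is counted in $U_j$ only if $L<N$ and $h_j^2L<1$. Summing a geometric series for each run gives

$$\sum_jh_j^2|T_j|\le20P. \tag{A.1}$$

*Pairs with close values.* Let $Z_j$ be the number of pairs of pixels $(x,y)$ at distance at most $9s_j$ with $h_{j+1}<|v_x-v_y|\le20h_{j-6}$. We claim that

$$\sum_jh_j^2Z_j/n_j=O(P). \tag{A.2}$$

Join $x$ to $y$ by a horizontal segment followed by a vertical one. If $v_x\ne v_y$, this path contains a jump, and each edge lies on at most $N^3$ such paths. Hence $Z_j\le N^3P$, and the levels with $K^{2j}\ge N$ contribute at most $2P$.

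For the other levels we must bound $\sum_js_j^{-3}Z_j$. We use slicing, as in [8]. Extend $v$ to $[0,N]^2$ as a constant on each unit square. Then $Z_j$ is at most the measure of the set of pairs of points at Euclidean distance at most $15s_j$ whose values satisfy the same inequalities.

Pairs of points on a line $L$, with coordinates $t,t'$ along it, have density $|t-t'|\,dt\,dt'\,dL$, where $dL$ is the invariant measure on lines. By Crofton's formula, the number $k_L$ of jumps along $L$ satisfies $\int k_L\,dL=O(P)$. For both facts see [17]. It is therefore enough to prove that

$$\sum_js_j^{-2}\,\big|\{(t,t'):\ |t-t'|\le15s_j,\ \ h_{j+1}<|v(t)-v(t')|\le20h_{j-6}\}\big|=O(k_L). \tag{A.3}$$

Let $I,I'$ be distinct maximal intervals of constancy on $L$, at distance $d$, with $|I|\le|I'|$. Their values satisfy the required inequalities for at most 8 levels $j$. Such a level contributes only if $15s_j\ge d$, and it then contributes at most

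$$2s_j^{-2}\min\{|I|,15s_j\}\min\{|I'|,15s_j\}.$$

The contribution of the pair is thus at most an absolute constant times

$$\frac{|I|\,|I'|}{(|I|+d)(|I'|+d)}\le2|I|\int_d^{d+|I'|}\frac{dt}{(|I|+t)^2}.$$

For fixed $I$, and $I'$ on a fixed side of $I$, the ranges of integration do not overlap. These terms therefore sum to at most 2. There are $k_L+1$ intervals $I$, and the left-hand side of (A.3) vanishes if $k_L=0$. This proves (A.3), and hence (A.2).

*Summation.* A pixel $y\in B_j$ falls into at least one of three cases.

1. It lies in $T_j$.
2. It is the first member of more than $K^{-11}n_j$ of the pairs counted by $Z_j$. This happens when C1) fails.
3. It lies within $4s_j$ of a cell of level $j$ that violates C2), C3) or C4).

The first two cases contribute at most $CP$ to $S$, by (A.1) and (A.2). In the third case, each cell accounts for at most $100n_j$ pixels, and the sets $Q^\circ$ overlap at most 49 times. By Markov's inequality, this case contributes at most

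$$4900\sum_j\Big(K^{11}h_j^2|T_j|+K^{11}h_j\sum_y|w_y|\,\mathbf 1(|w_y|>h_{j+1})+K^5h_j\sum_{i\le j-6}h_i|B_i|\Big).$$

The first term is bounded by (A.1). Summing the geometric series in $j$, the second is at most $C\|w\|_2^2$ and the third is at most $9800\,S/K$. Thus

$$S\le C(P+\|w\|_2^2)+\tfrac12S$$

for large $K$. Since $S\le n\sum_jh_j^2<\infty$, the proposition follows. $\square$

**Proof of Proposition 5.2.** Let $(u,m)$ be optimal and put $z=b-u$. Call $Q$ *active* if $m_Q\ne m_{\hat Q}$. Adding a small constant to $m$ on an active square and all its descendants shows that $|\sum_{y\in Q}z_y|=\ell_Q^{3/2}$.

Put $\Lambda=\sum\ell_Q$ and $g=\sum\ell_Q^{-1/2}\mathbf 1_Q$, both sums running over the active squares. At each pixel, $g$ is at most twice its largest term, so $\|g\|_2^2\le4\Lambda$. Hence $\Lambda\le\langle|z|,g\rangle\le2\sqrt\Lambda\,\|z\|_2$. Every jump of $u$ lies on the boundary of an active square, so

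$$\|Du\|_0\le4\Lambda\le16\|z\|_2^2 .$$

The map $b\mapsto z$ is 1-Lipschitz. By comparison with a minimizer $v$ of $\mathcal P(\cdot;b)$, it therefore suffices to prove $\|z\|_2^2=O(\log n)\|Dv\|_0$ when $b=v$. We may assume that $v$ is not constant.

Let $\lambda_Q$ be four times the number of jumps of $v$ inside $Q$. Call $Q$ *calm* if $\lambda_Q<\ell_Q$; in particular, pixels are calm. The jump-free rows and columns of a calm square share one value $c_Q$. A calm child of a calm square has the same value, because it meets a jump-free column of its parent.

Let $Q$ be calm, with side $\ell$. Disjoint non-calm proper descendants of $Q$ have sides at most $\ell/4$, and these sides sum to at most $\lambda_Q$. Their total area is therefore less than $\ell^2/4$, and their weights $\ell_{Q'}^{3/2}$ sum to at most $\lambda_Q\sqrt\ell/2$.

Suppose that $m_Q>c_Q+\theta$, where $0\le\theta\le2\ell^{-1/2}$. Lower $m$ at unit speed on $Q$ and on every descendant that is reached through calm squares with $m>c_Q+\theta$ and is itself such a square. A calm square $Q'$ at which this descent stops gains $\ell_{Q'}^{3/2}\ge\theta|Q'|$. A pixel that is reached gains at least $\theta$ in the fidelity term. The derivative of half the objective is thus at most

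$$\omega+\tfrac12\lambda_Q\sqrt\ell-\tfrac34\theta\ell^2,$$

where $\omega\le\ell^{3/2}$ is the contribution of the link from $Q$ to its parent. This derivative is negative, contradicting optimality, in each of three cases:

- $\theta=2\ell^{-1/2}$;
- $\theta=0$ and $m_Q>m_{\hat Q}$, where $\omega=-\ell^{3/2}$;
- $Q=\Omega$ and $\theta=\lambda_\Omega N^{-3/2}$, where $\omega=0$.

The same holds with signs reversed. Hence $|m_Q-c_Q|\le2\ell_Q^{-1/2}$ for calm $Q$, and this deviation does not increase from a calm square to a calm child. If $\Omega$ is calm, then $|m_\Omega-c_\Omega|\le\lambda_\Omega N^{-3/2}$.

The pixels all of whose ancestors are calm therefore contribute at most $\lambda_\Omega^2/N\le4\|Dv\|_0$ to $\|z\|_2^2$. The pixels whose smallest non-calm ancestor is $Q$ contribute at most $16\ell_Q\le16\lambda_Q$. Summing over the $\log_4N$ levels gives

$$\|z\|_2^2\le(4+64\log_4N)\,\|Dv\|_0.\qquad\square$$
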